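\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bms}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bep}{\bm{\varepsilon}}
\newcommand{\X}{\bm{X}}
\newcommand{\U}{\bm{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}

\title{The Hettmansperger--Randles Estimator up to Dimension $n-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional versions of the Hettmansperger--Randles (HR) estimator regularize the scatter matrix, at the price of affine equivariance and of structural assumptions. We ask at which dimension the original estimator actually stops working. For elliptical samples with $p/n$ bounded away from zero, the HR equations have exactly one solution with probability tending to one if $p\le n-3$, and with probability zero if $p\ge n-2$. The scatter matrix is arbitrary. Throughout the first range the HR median is asymptotically Gaussian. Its efficiency is the one known under sparsity, multiplied by an explicit factor that depends only on $n-p$. This factor equals $\pi/4$ at $p=n-3$ and tends to one whenever $n-p\to\infty$, however slowly. When $p/n$ has a limit in $(0,1)$, we also show that the HR scatter matrix has a spurious eigenvalue above a sharp threshold on the radial law, and we find the limit of the sum-type location statistic.
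\end{abstract}

\section{Introduction}

The estimator of \citet{HR02} fits the center and the shape of a multivariate sample together. It couples the spatial median with the scatter matrix of \citet{Tyler87}, by requiring the standardized spatial signs to have mean zero and spherical covariance. The result is affine equivariant and, in fixed dimension, highly efficient under heavy tails \citep{Oja10}.

When the dimension $p$ is comparable to the sample size $n$, the practice has been to modify the estimator. \citet{FZW16} restrict the scatter matrix to be diagonal. \citet{YFZ25} start from a graphical lasso estimator and band the scatter update. Under sparsity of the precision matrix they derive a Bahadur representation, and they obtain the efficiency $\{\E(r^{-1})\}^2\E(r^2)$ relative to mean-based methods, where $r$ is the Mahalanobis radius. More recently, \citet{FZW26} and \citet{ZFW26} replace sparsity by ridge regularization and conditions on the spectrum; see \citet{Feng26} for a survey. Each of these devices singles out a coordinate system or a metric, so exact affine equivariance is lost.

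Some modification is unavoidable for $p\ge n-1$, where the only affine equivariant and permutation invariant location statistic is the sample mean \citep{Tyler10}. Below that dimension, the published theory that we know concerns Tyler's matrix with a known center and $p/n$ bounded away from one \citep{ZCS16,FM20,RKN23}. That matrix solves a geodesically convex problem. No such description is available for the joint HR equations, so even their solvability is in question. This leaves a basic problem behind the proposal of \citet{YFZ25}: \emph{how large can the dimension be before the unmodified HR estimator fails, and how much efficiency is left just before it does?}

We answer both parts. The last dimension is $p=n-3$. At $p=n-2$ a solution exists only if the Radon partition of the sample is balanced, and it is then not unique. For $p\le n-3$, with $p/n$ bounded away from zero, there is exactly one solution with probability tending to one. Its efficiency relative to the sample mean is
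\begin{equation}\label{eq:ARE}
\kappa_{n-p-1}\,\{\E(r^{-1})\}^2\,\E(r^2),
\qquad
\kappa_k=\frac2k\left[\frac{\Gamma\{(k+1)/2\}}{\Gamma(k/2)}\right]^2 .
\end{equation}
Since $\kappa_k\to1$, the efficiency found under sparsity is attained for every scatter matrix as soon as $n-p\to\infty$, although that matrix is not consistently estimated in operator norm.

We then apply the analysis to the scatter matrix and to location testing. Both turn out to depend on the radial law, through the ratio $\E(r^{-2})/\{\E(r^{-1})\}^2$. For signs centered at the ordinary spatial median, \citet{LWYZ22} found such a ratio in the mean of linear spectral statistics, and \citet{FZW26} isolated the effect of centering as a low-rank correction. We show that for the HR scatter matrix this effect can detach an eigenvalue from the bulk.

Our proofs pass to the space of affine dependences of the sample, that is, to its Gale transform \citep{Ziegler95}. The idea of solving for observation weights follows \citet{ZCS16}, and the control of such weights by an expansion property comes from frame scaling \citep{KLR21,FM20}. The new difficulty is the location equation. It adds a term that is not a small perturbation when $n-p$ is bounded, and distant solutions must be excluded without convexity.

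Section 2 treats existence and uniqueness, Section 3 the location estimator, and Section 4 the two applications. Section 5 concludes, and the Appendix contains all proofs.

\medskip
{\bf Notations:} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of a vector, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The standard basis of $\R^n$ is $e_1,\dots,e_n$, the vector of ones is $\one$, and $\mathbb S^{d-1}$ is the unit sphere of $\R^d$. Products, quotients and functions of vectors in $\R^n$ are taken coordinatewise. Thus $\mathcal D/w=\{(d_i/w_i)_i:d\in\mathcal D\}$ for a subspace $\mathcal D\subset\R^n$. Throughout, $k=n-p-1$.

\section{HR estimator near the singular boundary}

Let $\X_i=\bmu+r_i\bms^{1/2}\U_i$, $i=1,\dots,n$, be i.i.d.\ observations with an elliptical density on $\R^p$. Here $\bms$ is positive definite, $\U_i$ is uniform on $\mathbb S^{p-1}$, and $r_i>0$ is independent of $\U_i$. Put $\zeta_j=\E(r_i^{-j})$. Almost surely the sample is in general position, meaning that any $p+1$ of its points are affinely independent.

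Let $U(\bm x)=\bm x/\|\bm x\|$, with $U(\bm 0)=\bm 0$. An \emph{HR solution} is a pair $(\hat\bmu,\hat\bms)$, with $\hat\bms$ positive definite of trace $p$, such that the residuals $\hat\bep_i=\hat\bms^{-1/2}(\X_i-\hat\bmu)$ satisfy
\begin{equation}\label{eq:HR}
\sum_{i=1}^nU(\hat\bep_i)=\bm 0,
\qquad
\frac pn\sum_{i=1}^nU(\hat\bep_i)U(\hat\bep_i)^\top=\I_p .
\end{equation}
Taking traces shows that no residual vanishes. There is no solution if $n\le p$, because the signs then span at most $n-1<p$ dimensions.

For $n\ge p+1$, the affine dependences of the sample form the $k$-dimensional space
\[
\mathcal D=\Big\{d\in\R^n:\ \sum_id_i=0,\ \sum_id_i\X_i=\bm 0\Big\}.
\]
For weights $w\in(0,\infty)^n$ define
\[
\bmu(w)=\frac{\sum_iw_i\X_i}{\sum_iw_i},
\qquad
\bms(w)=\frac pn\sum_iw_i^2\{\X_i-\bmu(w)\}\{\X_i-\bmu(w)\}^\top .
\]
Let $Q$ be the orthogonal projection onto $\mathcal D/w$, and let $f=\one-Q\one$. The vector $w$ is orthogonal to $\mathcal D/w$ but not to $\one$, so $f\ne0$.

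\begin{lemma}[Dual form]\label{lem:dual}
For a sample in general position, the HR solutions are in bijection with the positive vectors $w$, taken up to a common factor, that satisfy
\begin{equation}\label{eq:dual}
Q_{ii}+\frac{f_i^2}{\|f\|^2}=\frac{k+1}{n},\qquad i=1,\dots,n .
\end{equation}
The correspondence is $\hat\bmu=\bmu(w)$, $\hat\bms\propto\bms(w)$ and $w_i\propto\|\hat\bep_i\|^{-1}$.
\end{lemma}

The left side of \eqref{eq:dual} is the diagonal of the projection onto the span of $\one$ and $\mathcal D/w$. For $k\le1$ the equation can be solved by hand. Recall that $p+2$ points in general position split in exactly one way into two parts with intersecting convex hulls. This is their Radon partition, and the unique common point is the Radon point.

\begin{theorem}\label{thm:boundary}
Let the sample be in general position.
\begin{itemize}
\item[(i)] If $n=p+1$, every interior point of its convex hull is the location part of an HR solution.
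\item[(ii)] If $n=p+2$, an HR solution exists if and only if the two parts of the Radon partition have equal size. In that case there are infinitely many solutions, and in all of them $\hat\bmu$ is the Radon point.
\end{itemize}
\end{theorem}

Equations \eqref{eq:HR} say that the signs form a spherical $2$-design, so the nonexistence for odd $n=p+2$ also follows from \citet{Mimura90}. One more observation changes the picture. In what follows $n\to\infty$, and $p$, $\bmu$, $\bms$ and the radial law may depend on $n$.

\begin{assu}\label{as:dim}
{\bf (Dimension)} $c_*n\le p\le n-3$ for a constant $c_*>0$.
\end{assu}

\begin{assu}\label{as:rad}
{\bf (Radius)} $\zeta_1<\infty$ and $\limsup_n\E\{(\zeta_1r_1)^{-6}\}<\infty$.
\end{assu}

Assumption \ref{as:rad} is weaker than the sub-Gaussian condition on $(\zeta_1r_1)^{-1}$ in \citet{YFZ25}. It covers the normal law, finite normal scale mixtures and all multivariate $t$ laws, including the Cauchy law. Nothing is assumed about $\bms$.

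\begin{theorem}\label{thm:exist}
Under Assumptions \ref{as:dim} and \ref{as:rad}, the probability that there is exactly one HR solution tends to one.
\end{theorem}

The uniqueness is global, over all centers and all positive definite matrices of trace $p$. From now on $(\hat\bmu,\hat\bms)$ denotes this solution. On the exceptional event we use the sample mean and the trace-normalized sample covariance matrix, which keeps the estimator affine equivariant.

\section{High-dimensional location estimation}

Let $\chi_k$ be the length of a standard normal vector in $\R^k$. The constant in \eqref{eq:ARE} is $\kappa_k=(\E\chi_k)^2/k$, and $1-1/k\le\kappa_k<1$.

\begin{theorem}\label{thm:loc}
Suppose Assumptions \ref{as:dim} and \ref{as:rad} hold.
\begin{itemize}
\item[(i)] (Gaussian approximation) On an enlarged probability space there are $\bm N\sim N(\bm 0,\I_p)$ and a scalar $\eta_n=O_p(n^{-c})$, with $c>0$ an absolute constant, such that
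\[
(np\kappa_k)^{1/2}\zeta_1\bms^{-1/2}(\hat\bmu-\bmu)=(1+\eta_n)\bm N .
\]
\item[(ii)] (Bahadur representation) If in addition $k\to\infty$, then
\[
n^{1/2}\zeta_1\bms^{-1/2}(\hat\bmu-\bmu)=n^{-1/2}\sum_{i=1}^n\U_i+\bm C_n,\qquad\|\bm C_n\|=o_p(1).
\]
\end{itemize}
\end{theorem}

By part (i), the loss $\|\bms^{-1/2}(\hat\bmu-\bmu)\|^2$ equals $\{1+o_p(1)\}/(n\kappa_k\zeta_1^2)$. The sample mean has expected loss $\E(r_1^2)/n$. We call the ratio
\[
\operatorname{ARE}(\hat\bmu,\bar\X)=\kappa_{k}\,\zeta_1^2\,\E(r_1^2)
\]
the asymptotic relative efficiency; this is \eqref{eq:ARE}. Table \ref{tab:ARE} evaluates its limit. Under the $t_3$ law, the HR median is twice as efficient as the mean already at $n=p+3$. With two observations fewer, every affine equivariant and permutation invariant estimator equals the mean.

\begin{table}[htbp]
\centering
\caption{Limiting values of formula \eqref{eq:ARE} as $p\to\infty$.}\label{tab:ARE}
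\begin{tabular}{c|ccccc}\hline\hline
$n-p$&3&4&6&11&$\infty$\\\hline
Normal&0.79&0.85&0.91&0.95&1.00\\
$t_5$&1.19&1.28&1.37&1.44&1.51\\
$t_3$&2.00&2.16&2.31&2.42&2.55\\\hline\hline
\end{tabular}
\end{table}

The proof shows where $\kappa_k$ comes from. Up to a common factor, the fitted weight $\|\hat\bep_i\|^{-1}$ behaves like the ideal weight $r_i^{-1}$ multiplied by a $\chi_k$ variable. There is also a symmetry with the classical theory. For fixed $p$, the normal efficiency of the HR median is $\kappa_p$ \citep{Brown83,HR02}. At the other end of the range it is $\kappa_{n-p-1}$.

\section{Scatter matrix and one-sample location test}

In this section we consider proportional growth.

\begin{assu}\label{as:prop}
{\bf (Proportional regime)} $p/n\to\gamma\in(0,1)$ and $\zeta_2/\zeta_1^2\to\ell\in[1,\infty)$.
\end{assu}

The normal law has $\ell=1$. With a known center, Tyler's matrix does not depend on the radii, and after standardization it is close to a white Wishart matrix \citep{ZCS16}. For the HR estimator, put
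\[
\hat{\mathbf M}=p\,\bms^{-1/2}\hat\bms\bms^{-1/2}\big/\tr(\bms^{-1}\hat\bms).
\]
The next theorem shows that fitting the center removes one term of the Wishart matrix and inflates another by the factor $\ell$.

\begin{theorem}\label{thm:scatter}
Under Assumptions \ref{as:rad} and \ref{as:prop}, there are i.i.d.\ $N(\bm 0,\I_p)$ vectors $\tilde z_1,\dots,\tilde z_{n-1}$ such that
\[
\Big\|\hat{\mathbf M}-\frac1n\Big(\ell\,\tilde z_1\tilde z_1^\top+\sum_{j=2}^{n-1}\tilde z_j\tilde z_j^\top\Big)\Big\|_{\op}=o_p(1).
\]
Consequently,
\[
\lambda_{\max}(\hat{\mathbf M})\xrightarrow{p}
\begin{cases}
(1+\sqrt\gamma)^2,&\ell\le1+\gamma^{-1/2},\\
\gamma\ell+\ell/(\ell-1),&\ell>1+\gamma^{-1/2}.
\end{cases}
\]
\end{theorem}

The spurious eigenvalue is caused by observations close to the center. For example, the mixture $0.9N(\bmu,\bms)+0.1N(\bmu,\bms/100)$ has $\ell=10.9/1.9^2\approx3.02$, so an eigenvalue detaches for every $\gamma\in[1/4,1)$.

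To test $H_0:\bmu=\bm 0$, \citet{YFZ25} use the sum-type statistic $(p/2)^{1/2}(T_n-1)$, where
\[
T_n=n\hat\zeta_1^2\,\hat\bmu^\top\hat\bms^{-1}\hat\bmu,
\qquad
\hat\zeta_1=n^{-1}\sum_i\|\hat\bep_i\|^{-1}.
\]
If $T_n$ is computed from the unmodified estimator, it is exactly invariant under nonsingular linear maps.

\begin{theorem}\label{thm:test}
Suppose Assumptions \ref{as:rad} and \ref{as:prop} hold, and $n\zeta_1^2\bmu^\top\bms^{-1}\bmu\to\Delta\in[0,\infty)$. Then
\[
T_n\xrightarrow{p}\frac1{1-\gamma}\left\{\Delta+\frac1{1+\gamma(\ell-1)}\right\}.
\]
\end{theorem}

\citet{YFZ25} remove the bias of their statistic by standardizing it with the mean and standard deviation of a fixed number of Gaussian bootstrap replicates. Theorem \ref{thm:test} shows that this calibration cannot be carried over to the unmodified estimator. Each replicate of $T_n$ tends to $1/(1-\gamma)$. Hence, if $\ell>1$, the standardized statistic tends to $-\infty$, and the rejection probability to zero, for every
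\[
0\le\Delta<\frac{\gamma(\ell-1)}{1+\gamma(\ell-1)}.
\]
For $\Delta=0$, our limit agrees with the formal zero-ridge value of the centering that \citet{FZW26} derive for the ordinary spatial median.

\section{Conclusion}

The original HR estimator survives up to dimension $n-3$ and no further. For estimating location, its efficiency falls short of the value known under sparsity only by the factor $\kappa_{n-p-1}$. Its scatter matrix and its Hotelling-type statistic depend on the radial law at first order. We have not proved convergence of the usual fixed-point iteration in this range, nor a central limit theorem for $T_n$. Both are natural next steps.

\section{Appendix}

We write w.h.p.\ for ``with probability tending to one''. The positive constants $c,C$ depend only on the assumptions and may change from line to line. Inequalities are claimed for large $n$.

By affine equivariance we take $\bmu=\bm 0$ and $\bms=\I_p$, and we rescale the radii so that $\zeta_1=p^{-1/2}$. Write $\U_i=z_i/\|z_i\|$, where the $z_i$ are standard normal and independent of the radii. Let $Z$ be the $n\times p$ matrix with rows $z_i^\top$, and put
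\[
a_i=\sqrt p/r_i,\qquad b_i=\|z_i\|/r_i,\qquad\text{so that }\X_i=z_i/b_i .
\]
The vector $a$ is independent of $Z$. By Assumption \ref{as:rad} and the inequalities of Chebyshev and Markov,
\begin{equation}\label{eq:a}
n^{-1}a^\top\one=1+O_p(n^{-1/2}),\quad
n^{-1}\|a\|^2=\zeta_2/\zeta_1^2+o_p(1)=O_p(1),\quad
\|a\|_\infty=O_p(n^{1/6}).
\end{equation}
By Lemma \ref{lem:std} below, w.h.p.
\begin{equation}\label{eq:Z}
\|Z\|_{\op}\le3\sqrt n,\qquad\max_i|b_i/a_i-1|=\max_i\big|\|z_i\|/\sqrt p-1\big|\le C(\log n/n)^{1/2}.
\end{equation}
Let $\Pi$ be the projection onto $\ker Z^\top$, which is a uniformly distributed subspace of dimension $k+1$. Then
\[
\mathcal D/b=\mathcal K:=\ker Z^\top\cap b^\perp .
\]
By splitting the sequence, we may assume that one of the following two cases holds for all $n$. In each case we define a positive reference vector $s$.

\emph{Case I: $k>n^{1/100}$.} Put $s=\one$ and $\tau=(\log n/k)^{1/2}$.

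\emph{Case II: $2\le k\le n^{1/100}$.} Take an $n\times(k+1)$ standard normal matrix $H$ and a $(k+1)\times(k+1)$ standard Wishart matrix $W_0$ with $n$ degrees of freedom, independent of each other and of everything else. Put
\[
G=\Pi H(H^\top\Pi H)^{-1/2}W_0^{1/2}.
\]
For every orthogonal matrix $O$, the pair $(OZ,OG)$ has the law of $(Z,G)$. The factor in front of $W_0^{1/2}$ is a uniformly distributed orthonormal frame independent of $W_0$, so the rows $G_i$ of $G$ are i.i.d.\ $N(\bm 0,\I_{k+1})$. The columns of $G$ span $\ker Z^\top$. Let $u_0=U(G^\top b)$, and let $A_0$ be a $k\times(k+1)$ matrix whose rows are an orthonormal basis of $u_0^\perp$. Then $\mathcal K$ is the column space of $GA_0^\top$. Put
\[
s_i=\|A_0G_i\|,\qquad\theta_i=U(A_0G_i).
\]
General position gives $s_i>0$. The space $\mathcal K/s$ is the column space of the matrix with rows $\theta_i^\top$.

In both cases we parametrize the weights by $x\in\R^n$, setting
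\[
t=\exp(x/2),\qquad w=bs/t .
\]
Let $Q(x)$ be the projection onto $\mathcal D/w=t\mathcal K/s$, and let $q(x)\in\R^n$ be its diagonal. Define
\[
h=Q\one,\qquad f=\one-h,\qquad\beta=f^2/\|f\|^2,\qquad\Psi=q+\beta-\frac{k+1}n\one .
\]
Equation \eqref{eq:dual} reads $\Psi(x)=0$. These smooth functions do not change when a constant is added to $x$, and
\[
\one^\top q=k,\qquad\one^\top\beta=1,\qquad\one^\top\Psi=0 .
\]
We write $\partial_\xi$ for the derivative in the direction $\xi$. The form $\xi^\top\partial_\xi\Psi$ does not change when a constant is added to $\xi$. We call a vector \emph{centered} if at least half of its coordinates are nonnegative and at least half are nonpositive.

\subsection{The lemmas to be used}

The first lemma collects standard inequalities. Part (i) is in \citet{DS01}, and the others are in \citet{V18}.

\begin{lemma}\label{lem:std}
Let $y>0$.
\begin{itemize}
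\item[(i)] With probability at least $1-2e^{-y^2/2}$, the singular values of an $m\times d$ standard normal matrix, $d\le m$, are within $\sqrt d+y$ of $\sqrt m$.
\item[(ii)] An $L$-Lipschitz function of a standard normal vector is within $Ly$ of its mean with probability at least $1-2e^{-cy^2}$.
\item[(iii)] If $\sigma$ has independent uniform $\pm1$ entries, then $\big|\|A\sigma\|-\|A\|_F\big|\le y\|A\|_{\op}$ with probability at least $1-2e^{-cy^2}$.
\item[(iv)] For a fixed unit vector $u$ and $y\le1$, we have $|n\|\Pi u\|^2/(k+1)-1|\le y$ with probability at least $1-2e^{-cky^2}$.
\item[(v)] Over a class of sets of Vapnik--Chervonenkis (VC) dimension $V$, the expected maximal deviation of the empirical measure of $n$ i.i.d.\ points from their law is at most $C(V/n)^{1/2}$.
\end{itemize}
\end{lemma}

The next lemma is a special case of the results of \citet{BS06}.

\begin{lemma}\label{lem:BS}
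Consider the uncentered sample covariance matrix of $m$ independent $N\{\bm 0,\diag(\ell,1,\dots,1)\}$ vectors in $\R^d$, where $\ell\ge1$ is fixed and $d/m\to y\in(0,\infty)$. Its largest eigenvalue tends almost surely to $\ell+y\ell/(\ell-1)$ if $\ell>1+\sqrt y$, and to $(1+\sqrt y)^2$ otherwise.
\end{lemma}

The following two lemmas are deterministic.

\begin{lemma}\label{lem:der}
For all $x,\xi\in\R^n$,
\begin{gather}
\partial_\xi q_i=\sum_jQ_{ij}^2(\xi_i-\xi_j),
\qquad
\|(\partial_\xi Q)e_i\|\le\tfrac32\|\xi\|_\infty\|Qe_i\|,\label{eq:dq}\\
\xi^\top\partial_\xi\beta\ge-\|f\|^{-2}\big\{\|Q(\xi f)\|^2+\|f\|_\infty\|h\|_\infty\|\xi\|^2\big\},\label{eq:dbeta}
\end{gather}
where $Q(\xi f)$ is the matrix $Q=Q(x)$ applied to the vector $\xi f$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Suppose that, for some $c_0>0$ and $\epsilon\le1$,
\begin{equation}\label{eq:exp}
\Big|\frac nkq_i(0)-1\Big|\le\epsilon,
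\qquad
\sum_{j\in J}Q_{ij}(0)^2\ge\frac{4c_0k}n
\qquad\text{for all $i$ and all $J$ with $|J|\ge n/2$.}
\end{equation}
Then there is $\rho_0\in(0,1]$, depending only on $c_0$, with the following properties. Let $\tilde x$ be $x$ with each coordinate truncated to $[-\rho_0,\rho_0]$. Call a centered $x$ \emph{admissible} if $\tilde x^\top\Psi(x)\le0$, if $\Psi_i(x)\le0$ for some $i$ maximizing $x_i$, and if $\Psi_j(x)\ge0$ for some $j$ minimizing $x_j$.
\begin{itemize}
\item[(a)] If $\xi$ is centered and $\|x\|_\infty\le\rho_0$, then $\xi^\top\partial_\xi q(x)\ge c_0k\|\xi\|^2/(2n)$.
\item[(b)] If $x$ is centered, then $\tilde x^\top\{q(x)-q(0)\}\ge c_0k\|\tilde x\|^2/(2n)$.
\item[(c)] If $x$ is admissible, then
\[
c_0\max_i\tilde x_i\le\epsilon+\frac{1-n\min_i\beta_i(x)}k,
\qquad
-c_0\min_i\tilde x_i\le\epsilon+\frac{n\max_i\beta_i(x)-1}k .
\]
\item[(d)] If $\Psi$ has no zero, then for every $\rho\in(0,\rho_0/2]$ there is an admissible $x$ with $\rho\le\|x\|_\infty\le2\rho$.
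\end{itemize}
\end{lemma}

Every centered zero of $\Psi$ is admissible. Parts (b) and (c) put no restriction on the size of $x$, and this is what will make the uniqueness global.

\begin{lemma}\label{lem:I}
In Case I, w.h.p.\ $\Psi$ has a zero, it is unique up to adding a constant, and every centered zero satisfies $\|x\|_\infty\le C\tau$.
\end{lemma}

\begin{lemma}\label{lem:II}
In Case II, the same holds with the bound $\|x\|_\infty\le n^{-1/3}$.
\end{lemma}

\subsection{Proof of main lemmas}

\subsubsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
Let $Y$ be the $n\times p$ matrix with rows $w_i\{\X_i-\bmu(w)\}^\top$. It has rank $p$. The kernel of $Y^\top$ contains $\one$ and $\mathcal D/w$, and by dimension it equals their span. Hence
\[
\I_n-Y(Y^\top Y)^{-1}Y^\top=Q+ff^\top/\|f\|^2 .
\]
Since $\bms(w)=(p/n)Y^\top Y$, the $i$th diagonal entry of the left side is
\[
1-\frac pn\,w_i^2\,\|\bms(w)^{-1/2}\{\X_i-\bmu(w)\}\|^2 .
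\]
Thus \eqref{eq:dual} is equivalent to $w_i=\|\bms(w)^{-1/2}\{\X_i-\bmu(w)\}\|^{-1}$ for all $i$. If this holds, then $\{\bmu(w),\bms(w)\}$ solves \eqref{eq:HR}, and a unique rescaling of $w$ makes the trace equal to $p$. Conversely, given a solution, put $w_i=\|\hat\bep_i\|^{-1}$. Then \eqref{eq:HR} says that $\hat\bmu=\bmu(w)$ and $\hat\bms=\bms(w)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:der}}
\begin{proof}
Put $P=\I_n-Q$ and $D_\xi=\diag(\xi)$. We have $Q=V(V^\top V)^{-1}V^\top$ for a basis matrix $V$ with $\partial_\xi V=D_\xi V/2$. Differentiation gives
\[
\partial_\xi Q=\tfrac12(PD_\xi Q+QD_\xi P).
\]
The diagonal entries of this matrix are $\xi_iQ_{ii}-\sum_jQ_{ij}^2\xi_j$, and $Q_{ii}=\sum_jQ_{ij}^2$. Also
\[
2(\partial_\xi Q)e_i=PD_\xi Qe_i+\xi_iQe_i-QD_\xi Qe_i .
\]
This proves \eqref{eq:dq}.

Next, $\partial_\xi f=-\{P(\xi h)+Q(\xi f)\}/2$. Let $v$ be the component of $\xi f$ orthogonal to $f$. Since $Qf=0$,
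\[
\xi^\top\partial_\xi\beta=\frac{2v^\top\partial_\xi f}{\|f\|^2}
=-\frac{v^\top P(\xi h)+\|Q(\xi f)\|^2}{\|f\|^2}.
\]
Now \eqref{eq:dbeta} follows from $\|v\|\le\|f\|_\infty\|\xi\|$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
By \eqref{eq:dq} and Gronwall's inequality,
\[
\|Q(x)e_i-Q(0)e_i\|\le\{\exp(3\|x\|_\infty/2)-1\}(2k/n)^{1/2}.
\]
So we can choose $\rho_0$ such that
\begin{equation}\label{eq:exp2}
\sum_{j\in J}Q_{ij}(x)^2\ge c_0k/n
\qquad\text{whenever }\|x\|_\infty\le\rho_0\text{ and }|J|\ge n/2 .
\end{equation}
By \eqref{eq:dq} again, for all $v$ and $\xi$,
\begin{equation}\label{eq:dir}
v^\top\partial_\xi q=\frac12\sum_{i,j}Q_{ij}^2(v_i-v_j)(\xi_i-\xi_j).
\end{equation}

(a) For each $i$, at least $n/2$ indices $j$ satisfy $\xi_i\xi_j\le0$, and for them $(\xi_i-\xi_j)^2\ge\xi_i^2$. Apply \eqref{eq:exp2} and \eqref{eq:dir}.

(b) Move along the segment from $0$ to $\tilde x$, and then along the segment from $\tilde x$ to $x$. On the first segment, apply (a) with $\xi=\tilde x$. On the second, $\tilde x^\top q$ does not decrease. This follows from \eqref{eq:dir}, because $\tilde x_i$ and $x_i-\tilde x_i$ are both nondecreasing functions of $x_i$.

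(c) Use the same path. An index $i$ that maximizes $x_i$ also maximizes $\tilde x_i$ and $x_i-\tilde x_i$. So all terms of the sum in \eqref{eq:dq} are nonnegative on both segments. On the first segment, the indices $j$ with $\tilde x_j\le0$ contribute at least $c_0k\tilde x_i/n$. Hence
\[
nq_i(x)/k\ge1-\epsilon+c_0\tilde x_i .
\]
On the other hand, $\Psi_i(x)\le0$ means that $nq_i(x)/k\le1+\{1-n\beta_i(x)\}/k$. This gives the first inequality. The second follows in the same way at a minimizing index.

(d) Map $x\in[-\rho,\rho]^n$ to $x-\Psi(x)$, truncated coordinatewise to $[-\rho,\rho]$. By Brouwer's theorem this map has a fixed point $x$. At this point $\Psi_i<0$ forces $x_i=\rho$, and $\Psi_i>0$ forces $x_i=-\rho$. In particular $x^\top\Psi(x)\le0$. Both signs occur, since $\Psi(x)\ne0$ and $\one^\top\Psi=0$. Subtract a median of its coordinates from $x$. The resulting vector has maximum norm in $[\rho,2\rho]$, equals its own truncation, and is admissible.
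\end{proof}

\subsubsection{Proof of Lemma \ref{lem:I}}
\begin{proof}
\emph{Step 1: the reference projection.} Put $\bar a=a/\|a\|$ and $\bar b=b/\|b\|$. Condition on $a$. By Lemma \ref{lem:std}(iv), polarization and a union bound, w.h.p.
\begin{equation}\label{eq:JL}
u^\top\Pi v=\frac kn\{u^\top v+O(\tau)\}
\end{equation}
for all $u,v\in\{e_1,\dots,e_n,\one/\sqrt n,\bar a\}$. For these vectors $\|\Pi u\|\le C(k/n)^{1/2}$, and \eqref{eq:Z} gives $\|\bar b-\bar a\|\le C\tau(k/n)^{1/2}$. So \eqref{eq:JL} remains true when $\bar b$ is added to the list. By \eqref{eq:a} and \eqref{eq:Z}, we also have $\|\bar b\|_\infty\le n^{-3/10}$ w.h.p.

Now $Q(0)=\Pi-gg^\top$ with $g=\Pi\bar b/\|\Pi\bar b\|$. For vectors in the list it follows that
\[
u^\top Q(0)v=\frac kn\{u^\top v-(u^\top\bar b)(v^\top\bar b)+O(\tau)\}.
\]
Using $n^{1/100}<k\le(1-c_*)n$, we obtain $nq_i(0)/k=1+O(\tau)$ and
\begin{equation}\label{eq:h0}
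\|h(0)\|_\infty\le C\{kn^{-4/5}+(k\log n/n)^{1/2}\}\le Ck^{1/5},
\qquad
\|f(0)\|^2\ge cn .
\end{equation}

The vector $\Pi e_i-\Pi_{ii}e_i$ has squared length $\Pi_{ii}(1-\Pi_{ii})\ge ck/n$. By invariance, its direction is uniform on the unit sphere of $e_i^\perp$. Represent this direction as a normalized Gaussian vector. Outside an event of probability $Ce^{-cn}$, at least $3n/4$ of its coordinates exceed $cn^{-1/2}$ in absolute value. Moreover $\|Q(0)e_i-\Pi e_i\|=|g_i|=o\{(k/n)^{1/2}\}$, uniformly in $i$. Hence \eqref{eq:exp} holds w.h.p., with a constant $c_0$ and $\epsilon=C\tau$.

Finally, let $Z_S$ consist of the rows of $Z$ indexed by $S$. By Lemma \ref{lem:std}(i) and a union bound, there is $c_1>0$ such that w.h.p.\ $\|Z_S^\top v\|\ge\sqrt p\,\|v\|/2$ for all $v$ and all $|S|\le c_1n$. If $y\in\mathcal K$, then $Z_S^\top y_S=-Z_{S^c}^\top y_{S^c}$. With \eqref{eq:Z} this gives
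\begin{equation}\label{eq:spread}
\|y\|\le C\|y_{S^c}\|\qquad\text{for all }y\in\mathcal K\text{ and }|S|\le c_1n .
\end{equation}
The rest of the proof is deterministic, on the event where these bounds hold.

\emph{Step 2: a bound on $h(x)$.} Suppose that $t_i\le2$ for all $i$, and that $t_i<1/2$ for at most $c_1n$ indices. Put
\[
R=\|t-\one\|+\|(t-\one)h(0)\| .
\]
The vector $d=h(x)-th(0)$ lies in $t\mathcal K$, say $d=ty$ with $y\in\mathcal K$. By \eqref{eq:spread}, $\|y\|\le C\|d\|$. We have $d^\top h(x)=d^\top\one$ and $y^\top\{\one-h(0)\}=0$. Therefore
\[
\|d\|^2=y^\top\{t-t^2h(0)\}=y^\top\{(t-\one)-(t^2-\one)h(0)\}\le3R\|y\| .
\]
Thus $\|d\|+\|y\|\le CR$. Since $|y_i|\le q_i(0)^{1/2}\|y\|$, we conclude that
\begin{equation}\label{eq:hx}
\|h(x)-h(0)\|\le CR,
\qquad
\|h(x)\|_\infty\le C\{k^{1/5}+(k/n)^{1/2}R\}.
\end{equation}

\emph{Step 3: every admissible point is small.} Let $x$ be admissible. Since $\beta\ge0$ and $1/k\le\tau$, Lemma \ref{lem:stab}(c) gives $\max_ix_i\le C\tau$. By Lemma \ref{lem:stab}(b),
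\[
\frac{c_0k}{2n}\|\tilde x\|^2
\le\tilde x^\top\Big\{\Psi(x)-\beta(x)+\frac{k+1}n\one-q(0)\Big\}
\le2+k\epsilon .
\]
Hence $\|\tilde x\|^2\le Cn\tau$. As $|t_i-1|\le C|\tilde x_i|$, also $\|t-\one\|^2\le Cn\tau=o(n)$. So Step 2 applies, and \eqref{eq:h0} yields
\[
R^2/n\le Ck^{2/5}\tau=o(1).
\]
By \eqref{eq:h0} and \eqref{eq:hx}, $\|f(x)\|^2\ge cn$ and $n\max_i\beta_i(x)/k\le C(k^{-3/5}+R^2/n)$. The second inequality of Lemma \ref{lem:stab}(c) now gives
\[
\|x\|_\infty\le C(\tau+R^2/n)=o(1).
\]
Since $\|h(0)\|\le\sqrt n$, we have $R\le C\sqrt n\|x\|_\infty$. Therefore $\|x\|_\infty\le C\tau+C\|x\|_\infty^2$, and so $\|x\|_\infty\le C\tau$.

\emph{Step 4: existence and uniqueness.} Step 3 and Lemma \ref{lem:stab}(d), with $\rho=\rho_0/2$, show that $\Psi$ has a zero. By Step 3, all centered zeros lie in a cube $\|x\|_\infty\le C\tau$. On this cube, \eqref{eq:hx} gives $\|f\|^2\ge cn$ and $\|f\|_\infty+\|h\|_\infty\le Ck^{1/5}$. By \eqref{eq:dbeta} and Lemma \ref{lem:stab}(a), every centered $\xi\ne0$ then satisfies
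\[
\xi^\top\partial_\xi\Psi\ge n^{-1}(c_0k/2-Ck^{2/5})\|\xi\|^2>0 .
\]
Integrating along the segment between two centered zeros shows that their difference is constant.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:II}}
\begin{proof}
Put $\delta=n^{-2/5}$ and $\rho=n^{-1/4}$. Then $k\delta\le n^{-0.39}$ and $k^2\rho\to0$.

\emph{Step 1: a uniform law.} Consider the sets
\[
\{g\in\R^{k+1}:\ Ag\ne0,\ \phi(U(Ag))>y\},
\]
where $A$ is a $k\times(k+1)$ matrix of rank $k$, $\phi$ is a polynomial of degree at most four, and $y\in\R$. After multiplication by $\|Ag\|^4$, the condition becomes $P_1(g)+\|Ag\|P_2(g)>0$, with polynomials $P_1$ and $P_2$ of degrees at most four and three. It is therefore decided by the signs of $P_1$, $P_2$ and $P_1^2-\|Ag\|^2P_2^2$. These polynomials lie in a vector space of dimension at most $Ck^8$, so the class has VC dimension at most $Ck^8$ \citep[Section 2.6]{VW96}. By Lemma \ref{lem:std}(v), w.h.p.\ the empirical measure of $G_1,\dots,G_n$ is within $\delta/2$ of the normal law on all these sets. We work on this event.

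Let $\psi$ be a continuous increasing function of such a polynomial $\phi$. Integrating over level sets gives
\begin{equation}\label{eq:VC}
\Big|\frac1n\sum_i\psi\{U(AG_i)\}-\E\psi\{U(Ag)\}\Big|\le\delta\sup_{\mathbb S^{k-1}}|\psi|
\end{equation}
whenever all $AG_i\ne0$. The expectation is over a standard normal $g$, with $A$ held fixed. The bound is uniform, so $A$ and $\psi$ may depend on the data.

For $A=A_0$, the vector $U(Ag)$ is uniform on $\mathbb S^{k-1}$. Thus
\[
\Big\|\frac kn\sum_i\theta_i\theta_i^\top-\I_k\Big\|_{\op}\le k\delta,
\qquad
\Big\|\frac1n\sum_i\theta_i\Big\|\le\delta .
\]
We have $Q_{ij}(x)=t_it_j\theta_i^\top(\sum_lt_l^2\theta_l\theta_l^\top)^{-1}\theta_j$. Hence, for $\|x\|_\infty\le4\rho$,
\begin{equation}\label{eq:QII}
Q_{ij}(x)=\frac kn\{\theta_i^\top\theta_j+O(k\delta+\|x\|_\infty)\},
\qquad
\|h(x)\|_\infty\le Ck(\delta+n^{-1/2}\|x\|).
\end{equation}
For a small absolute constant $c$, a coordinate of a uniform point of $\mathbb S^{k-1}$ exceeds $ck^{-1/2}$ in absolute value with probability at least $7/8$. So for each $i$, at least $3n/4$ indices $j$ have $(\theta_i^\top\theta_j)^2>c^2/k$. Since $k\delta=o(k^{-1/2})$, condition \eqref{eq:exp} holds with an absolute constant $c_0$ and $\epsilon=Ck\delta$.

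\emph{Step 2: every zero is small.} Let $x$ be any centered zero of $\Psi$, with weights $w$. Choose a basis matrix of $\mathcal D/w$, with rows $y_i^\top$, and put $m=n^{-1}\sum_iy_i$ and $v_i=y_i-m$. Since $\one\notin\mathcal D/w$, the basis can be chosen so that
\[
\frac kn\sum_iv_iv_i^\top=\I_k .
\]
The projection onto the span of $\one$ and $\mathcal D/w$ then has diagonal entries $(1+k\|v_i\|^2)/n$. So \eqref{eq:dual} says that $\|v_i\|=1$ for all $i$. Elements of $\mathcal D$ sum to zero, so $\sum_iw_iy_i=0$. Hence $-m$ is a convex combination of the $v_i$ with positive weights, and $\alpha:=\|m\|<1$.

Write $m=\alpha u$ with $\|u\|=1$. Each $y_i$ is a positive multiple of $AG_i$, for a single matrix $A$ of rank $k$. Put $\upsilon_i=u^\top U(AG_i)$. Solving $\|y_i-m\|=1$ for the length of $y_i$ gives
\[
\|y_i\|=\alpha\upsilon_i+(1-\alpha^2+\alpha^2\upsilon_i^2)^{1/2}.
\]
It follows that
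\[
u^\top v_i=F(\upsilon_i)-\alpha(1-\upsilon_i^2),
\qquad
F(\upsilon)=\upsilon(1-\alpha^2+\alpha^2\upsilon^2)^{1/2}.
\]
The function $F$ is odd, increasing and bounded by one on $[-1,1]$. The law of $U(Ag)$ is symmetric for every $A$, and $\sum_iv_i=0$. Therefore \eqref{eq:VC} gives
\[
\frac\alpha n\sum_i(1-\upsilon_i^2)=\frac1n\sum_iF(\upsilon_i)\le\delta .
\]
On the other hand, $v_i$ and $y_i$ have the same component orthogonal to $u$, and $\|y_i\|\le2$. Since $k\ge2$,
\[
\frac12\le1-\frac1k=\frac1n\sum_i\{1-(u^\top v_i)^2\}
=\frac1n\sum_i\|y_i\|^2(1-\upsilon_i^2)\le\frac4n\sum_i(1-\upsilon_i^2).
\]
Thus $\alpha\le8\delta$, and
\[
q_i(x)=\frac kn\,y_i^\top(\I_k+kmm^\top)^{-1}y_i=\frac kn\{1+O(\delta)\}.
\]
As $\Psi(x)=0$, we get $n\beta_i(x)=1+O(k\delta)$. Lemma \ref{lem:stab}(c) now yields $\|x\|_\infty\le Ck\delta\le n^{-1/3}$.

\emph{Step 3: monotonicity and uniqueness.} Let $\|x\|_\infty\le4\rho$, and let $\one^\top\xi=0$ and $\|\xi\|^2=n$. Put
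\[
B=\frac1n\sum_i\xi_i\theta_i\theta_i^\top,
\qquad
v=\frac1n\sum_i\xi_i\theta_i,
\qquad
M=k\|B\|_F^2+\|v\|^2 .
\]
By \eqref{eq:QII}, $f_i=1+O(k\rho)$. Substituting \eqref{eq:QII} into Lemma \ref{lem:der} gives
\[
\xi^\top\partial_\xi q=k-k^2\|B\|_F^2+O(k^2\rho),
\qquad
\xi^\top\partial_\xi\beta\ge-k\|v\|^2-Ck^2\rho .
\]
Hence $\xi^\top\partial_\xi\Psi\ge k(1-M)-o(1)$.

To bound $M$, let $\phi(\theta)=k\theta^\top B\theta+v^\top\theta$. Then $M=n^{-1}\sum_i\xi_i\phi(\theta_i)$, and $\phi^2\le(k+1)M$ on the sphere. Since $\tr B=0$, a uniform $\theta$ satisfies
\[
\E\phi(\theta)^2=\frac2{k+2}\,k\|B\|_F^2+\frac1k\|v\|^2\le\frac M2 ,
\]
where we again used $k\ge2$. By the Cauchy--Schwarz inequality and \eqref{eq:VC},
\[
M^2\le\frac1n\sum_i\phi(\theta_i)^2\le\{1/2+(k+1)\delta\}M .
\]
So $M\le1/2+o(1)$, and we have proved that
\begin{equation}\label{eq:mono}
\xi^\top\partial_\xi\Psi(x)\ge\frac k{3n}\|\xi\|^2
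\qquad\text{whenever }\|x\|_\infty\le4\rho\text{ and }\one^\top\xi=0 .
\end{equation}
Together with Step 2, this shows that any two zeros differ by a constant.

\emph{Step 4: existence.} Suppose $\Psi$ has no zero. Lemma \ref{lem:stab}(d) provides an admissible $x$ with $\rho\le\|x\|_\infty\le2\rho$. Let $x'$ be $x$ minus the mean of its coordinates. Then $\Psi(x')=\Psi(x)$ and $x'^\top\Psi(x')\le0$. By \eqref{eq:QII}, $\|\Psi(0)\|_\infty\le Ck^2\delta/n$. Integrating \eqref{eq:mono} from $0$ to $x'$ gives
\[
\frac k{3n}\|x'\|^2\le-x'^\top\Psi(0)\le Ck^2\delta n^{-1/2}\|x'\| .
\]
So $\|x'\|\le Ck\delta\sqrt n$. By \eqref{eq:QII}, $\|h(x)\|_\infty=\|h(x')\|_\infty\le Ck^2\delta$, and hence $n\beta_i(x)=1+O(k^2\delta)$. Lemma \ref{lem:stab}(c) gives $\|x\|_\infty\le Ck\delta<\rho$, a contradiction.
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{thm:boundary}}
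\begin{proof}
If $k=0$, then $Q=0$ and $f=\one$. Every positive $w$ satisfies \eqref{eq:dual}, which proves (i).

If $k=1$, then $\mathcal D$ is spanned by a vector $d$ with no zero coordinate, and the signs of $d$ define the Radon partition. Put $y=d/w$, and let $\bar y$ be the mean of its coordinates. The left side of \eqref{eq:dual} is
\[
\frac1n+\frac{(y_i-\bar y)^2}{\sum_j(y_j-\bar y)^2}.
\]
It equals $2/n$ for all $i$ exactly when $y$ takes two values, each $n/2$ times. As $d$ has both signs, the two values must have opposite signs. So a solution exists exactly when the partition is balanced. The solutions are then $w_i=\alpha_+|d_i|$ on one part and $w_i=\alpha_-|d_i|$ on the other, with arbitrary $\alpha_+,\alpha_->0$. The $|d_i|$-weighted mean of either part is the Radon point, so $\bmu(w)$ is that point. By Lemma \ref{lem:dual}, different ratios $\alpha_+/\alpha_-$ give different solutions.
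\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exist}}
\begin{proof}
By Lemma \ref{lem:dual}, HR solutions correspond to zeros of $\Psi$ up to constants. Apply Lemmas \ref{lem:I} and \ref{lem:II}.
\end{proof}

These lemmas also show that w.h.p.\ the fitted weights are proportional to $b\hat s$, where
\begin{equation}\label{eq:shat}
\|\hat s/s-\one\|_\infty\le
\begin{cases}C\tau&\text{in Case I},\\Cn^{-1/3}&\text{in Case II},\end{cases}
\qquad\text{and}\qquad
\hat\bmu=\frac{Z^\top\hat s}{b^\top\hat s}.
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:loc}}
\begin{proof}
(i) We first show that, for an absolute constant $c>0$,
\begin{equation}\label{eq:norm}
n\kappa_k\|\hat\bmu\|^2/p=1+O_p(n^{-c}).
\end{equation}
In Case I, $\|Z^\top\one\|^2/n$ has the $\chi^2_p$ law. By \eqref{eq:a}, \eqref{eq:Z} and \eqref{eq:shat},
\[
\|Z^\top(\hat s-\one)\|=O_p(n\tau),\qquad b^\top\hat s=n\{1+O_p(\tau)\}.
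\]
Since $\kappa_k=1+O(1/k)$ and $k>n^{1/100}$, this gives \eqref{eq:norm}.

In Case II, let $s_i(u)=\|G_i-(u^\top G_i)u\|$ for $u\in\mathbb S^k$, so that $s=s(u_0)$. Fix $u$. The $s_i(u)$ are i.i.d.\ $\chi_k$ variables, independent of $a$, and each is a $1$-Lipschitz function of $G_i$. We claim that, with probability at least $1-Ce^{-c\sqrt n}$,
\begin{gather*}
\big|\|s(u)\|-(nk)^{1/2}\big|\le n^{1/4},
\qquad
\big|a^\top s(u)-(k\kappa_k)^{1/2}a^\top\one\big|\le n^{1/4}\|a\|,\\
\Big|\|Z^\top s(u)\|-\Big\{\sum_is_i(u)^2\|z_i\|^2\Big\}^{1/2}\Big|\le n^{1/4}\|Z\|_{\op}\max_i\|G_i\| .
\end{gather*}
The first two bounds follow from Lemma \ref{lem:std}(ii). For the third, note that changing the signs of any of the pairs $(z_i,G_i)$ preserves the law of $(Z,G)$. It also leaves $s(u)$, $\|z_i\|$, $\|G_i\|$ and $\|Z\|_{\op}$ unchanged. We may therefore replace $Z^\top s(u)$ by $Z^\top\diag\{s(u)\}\sigma$, with independent random signs $\sigma$, and apply Lemma \ref{lem:std}(iii).

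The sphere $\mathbb S^k$ has an $n^{-2}$-net with at most $(3n^2)^{k+1}=e^{o(\sqrt n)}$ points, so w.h.p.\ the three bounds hold on the whole net. Moving $u$ by $n^{-2}$ changes $s_i(u)$ by at most $2n^{-2}\|G_i\|$, and w.h.p.\ $\max_i\|G_i\|\le C(k\log n)^{1/2}$. Take the point of the net nearest to $u_0$. With \eqref{eq:a} and \eqref{eq:Z}, we find that each of the ratios
\[
\frac{\|s\|^2}{nk},\qquad\frac{\|Z^\top s\|^2}{npk},\qquad\frac{b^\top s}{n(k\kappa_k)^{1/2}}
\]
equals $1+O_p(n^{-1/5})$. By \eqref{eq:Z} and \eqref{eq:shat}, the same is true with $\hat s$ in place of $s$. This proves \eqref{eq:norm}.

By orthogonal equivariance, $\hat\bmu$ has a spherical law. On an enlarged space we can thus write $\hat\bmu=\|\hat\bmu\|\bm N/\|\bm N\|$ with $\bm N$ standard normal. Since $\|\bm N\|^2/p=1+O_p(p^{-1/2})$ and $\zeta_1=p^{-1/2}$, part (i) follows from \eqref{eq:norm}.

(ii) In Case I, \eqref{eq:shat} gives $\|\hat s-\one\|=o_p(\sqrt n)$. In Case II,
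\[
\sum_i(\|G_i\|-s_i)^2\le\|Gu_0\|^2\le\|G\|_{\op}^2=O_p(n),
\qquad
\sum_i(\|G_i\|-\sqrt k)^2=O_p(n).
\]
If $k\to\infty$, the bound $\|\hat s-\one\|=o_p(\sqrt n)$ therefore holds after dividing $\hat s$ by $\sqrt k$, which does not change $\hat\bmu$. In both cases $\|Z^\top\hat s-Z^\top\one\|=o_p(n)$ and $b^\top\hat s=n\{1+o_p(1)\}$. By \eqref{eq:Z}, also $\|\sqrt p\sum_i\U_i-Z^\top\one\|=o_p(n)$. Substituting these into $n^{1/2}\zeta_1\hat\bmu=(n/p)^{1/2}Z^\top\hat s/(b^\top\hat s)$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:scatter}}
\begin{proof}
We are in Case I. With $w=b\hat s$, the matrix $Y$ from the proof of Lemma \ref{lem:dual} is
\[
Y=\diag(\hat s)\Big(\I_n-\frac{b\hat s^\top}{b^\top\hat s}\Big)Z ,
\]
and $\hat{\mathbf M}=pY^\top Y/\tr(Y^\top Y)$. Put $L=\I_n-a\one^\top/(a^\top\one)$. By \eqref{eq:a}, \eqref{eq:Z} and \eqref{eq:shat}, $\|Y-LZ\|_{\op}=o_p(\sqrt n)$. By \eqref{eq:a}, $\ell_n:=n\|a\|^2/(a^\top\one)^2$ tends to $\ell$ in probability.

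Choose an orthonormal basis $o_0,\dots,o_{n-1}$ of $\R^n$, depending only on $a$, such that $o_0=a/\|a\|$ and
\begin{equation}\label{eq:one}
\one/\sqrt n=\ell_n^{-1/2}o_0+(1-\ell_n^{-1})^{1/2}o_1 .
\end{equation}
Then $Lo_0=0$, and $Lo_j=L^\top o_j=o_j$ for $j\ge2$. Since $\tr(L^\top L)=n-2+\ell_n$, the remaining eigenvector $o_1$ of $L^\top L$ has eigenvalue $\ell_n$. The vectors $\tilde z_j=Z^\top o_j$ are i.i.d.\ standard normal, because $a$ is independent of $Z$. With $W=\sum_{j=2}^{n-1}\tilde z_j\tilde z_j^\top$, we obtain
\begin{equation}\label{eq:YY}
\|Y^\top Y-W-\ell\tilde z_1\tilde z_1^\top\|_{\op}=o_p(n).
\end{equation}
In particular $\tr(Y^\top Y)/(np)\to1$ in probability, which proves the first claim.

The matrix $p^{-1}(W+\ell\tilde z_1\tilde z_1^\top)$ has the same nonzero eigenvalues as a sample covariance matrix as in Lemma \ref{lem:BS}, with $m=p$ and $d=n-1$. Apply that lemma with $y=1/\gamma$, and multiply the limit by $\gamma$.
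\end{proof}

\subsubsection{Proof of Theorem \ref{thm:test}}
\begin{proof}
By linear invariance we keep $\bms=\I_p$ and $\zeta_1=p^{-1/2}$, but now $\X_i=\bmu+z_i/b_i$ with $n\|\bmu\|^2/p\to\Delta$. The shift changes neither the weights nor $Y$. By Lemma \ref{lem:dual},
\[
T_n=\frac np\,v^\top(Y^\top Y)^{-1}v,
\qquad
v=n^{-1/2}\sum_iw_i\X_i .
\]
This expression does not depend on the scale of $w$, so we take $w=b\hat s$. By \eqref{eq:shat} and \eqref{eq:one}, $v$ differs from
\[
\ell^{-1/2}\tilde z_0+(1-\ell^{-1})^{1/2}\tilde z_1+\sqrt n\,\bmu
\]
by a vector of length $o_p(\sqrt n)$. Since $\gamma<1$, Lemma \ref{lem:std}(i) gives $\lambda_{\min}(W)\ge cn$ w.h.p. By \eqref{eq:YY}, we may thus replace $Y^\top Y$ by $W+\ell\tilde z_1\tilde z_1^\top$, at the cost of $o_p(1)$ in $T_n$.

The three vectors $\tilde z_0,\tilde z_1,\sqrt n\bmu$ are independent of $W$. Their Gram matrix, divided by $p$, tends to $\diag(1,1,\Delta)$ in probability. For any $y\ne0$ independent of $W$, the ratio $\|y\|^2/(y^\top W^{-1}y)$ has the $\chi^2_{n-p-1}$ law. By polarization, the Gram matrix of the three vectors with respect to $W^{-1}$ tends to $\gamma(1-\gamma)^{-1}\diag(1,1,\Delta)$. By the Sherman--Morrison formula, passing to $(W+\ell\tilde z_1\tilde z_1^\top)^{-1}$ changes only the middle entry of this limit, which becomes $\gamma/(1-\gamma+\gamma\ell)$. Therefore
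\[
T_n\xrightarrow{p}\frac{\ell^{-1}+\Delta}{1-\gamma}+\frac{1-\ell^{-1}}{1-\gamma+\gamma\ell}
=\frac1{1-\gamma}\left\{\Delta+\frac1{1+\gamma(\ell-1)}\right\}.\qedhere
\]
\end{proof}

\end{document}
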